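# ROBUST M-ESTIMATION OF A STRUCTURED DISPERSION MATRIX: ASYMPTOTIC NORMALITY IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bhandary's iterative M-estimate of a dispersion matrix $\Gamma+\sigma^2I_p$ with $\operatorname{rank}\Gamma\le q$. The sample is centred and elliptical, with $p\ge3$, no mass at the origin and no moment conditions. The weight $w$ is of Maronna's type, with $\sup sw(s)=O(p)$. If $n\ge Cp$, every fixed point of the iteration estimates the shape with relative error $O_P(\sqrt{p/n})$. If also the smallest signal-to-noise eigenvalue $\theta_q$ exceeds $C\sqrt{p/n}$, then with high probability the fixed point is unique and is reached from every starting value. For $\theta_q$ bounded away from zero, linear functionals of the shape estimate are asymptotically normal when $p\to\infty$, $pq=o(n)$ and $qp^4=o(n^3\theta_q^4)$. For fixed $q$ and fixed eigenvalues this means $p=o(n^{3/4})$. Among sequences with $p=o(n)$, that range cannot be enlarged for any such weight or any radial law.

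*Key words and phrases:* M-estimation, elliptically symmetric distribution, spiked covariance, growing dimension, global convergence.

## 1. Introduction

A few signals observed in white noise have a dispersion matrix of the form $\Gamma+\sigma^2I_p$, with $\Gamma$ of low rank. Bhandary (1991) proposed to estimate it robustly by alternating two steps: reweight the observations, then average the smallest eigenvalues of the reweighted matrix. His main result (Theorem 5.1 there) is asymptotic normality for fixed $p$, under the assumption that the likelihood equations have a unique solution. Convergence of the iteration was examined by simulation.

Uniqueness is a real issue, because the model is neither convex nor geodesically convex. Also, in applications $p$ is often not small compared with $n$. Under the assumptions of Section 2 we prove the following.

* All fixed points have shape error of order $\sqrt{p/n}$ once $n\ge Cp$, whatever the rank and the signal strengths (Theorem 6.1).
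* If also $\theta_q\ge C\sqrt{p/n}$, then with high probability there is only one fixed point, and the iteration converges to it from every starting value (Theorem 7.1).
* If $\theta_q$ is bounded away from zero, $p\to\infty$, $pq=o(n)$ and $qp^4=o(n^3\theta_q^4)$, the shape estimate is asymptotically normal. The weight need not be differentiable. For fixed $p$, under a nondegeneracy condition, normality of the whole estimate follows with no uniqueness assumption (Theorem 5.1).
* For fixed $q$ and fixed positive eigenvalues, with $p\to\infty$ and $p=o(n)$, the centred normal limit holds for all linear functionals if and only if $p=o(n^{3/4})$. We compute the bias responsible for this (Theorem 5.2).

## 2. Model and assumptions

*Model.* Let $\mathcal M=\{\Gamma+\sigma^2I_p:\ \Gamma\ge0,\ \operatorname{rank}\Gamma\le q,\ \sigma^2>0\}$. We observe
$$x_i=r_i\Sigma_0^{1/2}u_i,\qquad i=1,\dots,n,\qquad \Sigma_0=\Gamma_0+\sigma_0^2I_p\in\mathcal M. \tag{2.1}$$
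The $u_i$ are independent and uniform on the unit sphere. The vector of radii $r_i>0$ is independent of the $u_i$ and is otherwise arbitrary.

Let $\theta_1\ge\dots\ge\theta_q\ge0$ be the leading eigenvalues of $\Gamma_0/\sigma_0^2$, and put $\Theta=\operatorname{Diag}(\theta_j)$ and $\Lambda=I_q+\Theta$. We use coordinates in which $\Sigma_0=\sigma_0^2\operatorname{Diag}(\Lambda,I_{p-q})$, and label the two blocks 1 and 2.

ASSUMPTIONS.

(a) $w$ is non-negative, non-increasing and continuous on $[0,\infty)$.

(b) $\phi(s)=sw(s)$ is non-decreasing, and strictly increasing where $\phi<K=\sup\phi$.

(c) $p<K\le Lp$ for a constant $L$.

(d) $p\ge3$ and $1\le q<p$. (For $p=2$ the structure is no restriction.)

Everything except $L$ may depend on $n$. Examples are Huber's weights and the $t$ weight $w(s)=(m+p)/(m+s)$ with $0<m\le(L-1)p$. Put $\psi=\phi/p$. By (a) and (b), $w>0$ and
$$\min(1,a)\phi(s)\le\phi(sa)\le\max(1,a)\phi(s),\qquad |\psi(sa)-\psi(s)|\le L|\log a|. \tag{2.2}$$

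*Notation.* We write $\operatorname{ave}$ for $n^{-1}\sum_i$, and $y_i=\sqrt p\,u_i$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle U,H\rangle=\operatorname{tr}U'H$. The traceless part of a square matrix $H$ is $H^\circ$. Matrix remainders are measured in operator norm unless stated otherwise. Constants $c,C$ depend only on $L$. We argue conditionally on the radii, except where their law is mentioned.

Two standard facts are used repeatedly. For symmetric $U$ and $H$,
$$E(u'Uu)(u'Hu)=\frac{\operatorname{tr}U\operatorname{tr}H+2\langle U,H\rangle}{p(p+2)}. \tag{2.3}$$
Next, let $g_i(t,u)$ vanish at $t=0$ and be $k_i(u)$-Lipschitz in $t$, and let $e_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12) give, for a bounded family of symmetric matrices $G$,
$$E\sup_G\big|\operatorname{ave}\{g_i(u_i'Gu_i,u_i)-Eg_i(u_i'Gu_i,u_i)\}\big|\le4E\sup_G|\operatorname{ave}e_ik_i(u_i)u_i'Gu_i|. \tag{2.4}$$
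If $G=tI+H$ with $|t|\le R$ and $\|H\|_F\le R$, the right side is at most $8R(\max_iEk_i^2/n)^{1/2}$.

## 3. Literature review

(i) *Fixed dimension.* The unstructured theory is due to Maronna (1976), Tyler (1982) and Kent and Tyler (1991). Limiting variances under covariance structures are treated by Shapiro and Browne (1987) and, for linear structures, by Lopuhaä (2024). The form of our fixed-$p$ variance is the one expected from that work, and we do not claim it as new.

(ii) *Algorithms.* Sun, Babu and Palomar (2016) analysed the same iteration for Tyler's weight as a majorization–minimization scheme. Such arguments show that limit points are stationary, but do not exclude spurious ones. Lerman and Zhang (2024) proved subspace recovery for a variant, from a sufficiently accurate start.

(iii) *Growing dimension, without the constraint.* See Couillet, Pascal and Silverstein (2015) and Romanov, Kur and Nadler (2023) for Maronna's estimator, and Couillet (2015) for spiked data. For Tyler's estimator, Franks and Moitra (2020) obtained error bounds with $n$ of order $p\log^2p$, and Lau and Ramachandran (2025) removed the logarithms. Theorem 6.1 reaches the same order for all fixed points of a non-convex constrained problem.

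(iv) *Spiked limit theory.* Paul (2007) treats sample eigenvalues and eigenvectors of Gaussian data. The closest robust result is that of Xu, Wen and Feng (2026), who obtain spectral limit theorems for a cross-fitted one-step Tyler estimator. They assume a fixed number of signals of size comparable to $p$, and pilots accurate to $o_P(n^{-1/4})$. They allow $p>n$ and correlated noise, which we do not. We allow bounded signals, growing $q$ and general weights, and we need no pilot.

We know of no earlier global convergence theorem, or limit theorem in growing dimension, for the estimate considered here. Our proofs borrow the small-ball method (Koltchinskii and Mendelson (2015)), geodesic convexity (Wiesel (2012)), and Franks and Moitra's use of an expansion bound to obtain strong convexity.

## 4. Derivation of the estimate

With $\rho(s)=\int_0^sw$, define
$$\ell(\Sigma)=\log|\Sigma|+\operatorname{ave}\rho(x_i'\Sigma^{-1}x_i),\qquad T(\Sigma)=\operatorname{ave}w(x_i'\Sigma^{-1}x_i)x_ix_i'.$$
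For $T>0$, let $\Pi(T)$ be the set of minimizers over $\mathcal M$ of
$$Q(\Sigma,T)=\log|\Sigma|+\operatorname{tr}\Sigma^{-1}T.$$
Its elements are obtained from a spectral decomposition of $T$ by replacing the $p-q$ smallest eigenvalues by their mean $\hat\sigma^2$ (Tipping and Bishop (1999)). Thus $\hat\Sigma=\hat\Gamma+\hat\sigma^2I\in\Pi(T)$ satisfies
$$(T-\hat\Sigma)\hat\Gamma=0,\qquad\operatorname{tr}(T-\hat\Sigma)=0,\qquad\operatorname{tr}\hat\Sigma^{-1}T=p. \tag{4.1}$$
Bhandary's iteration is $\Sigma^{(k+1)}\in\Pi(T(\Sigma^{(k)}))$. A *fixed point* is a matrix $\hat\Sigma\in\Pi(T(\hat\Sigma))$. For $n\ge p$, fixed points exist almost surely and include all minimizers of $\ell$ on $\mathcal M$ (Lemma 7.1).

Model (2.1) determines $\Sigma_0$ only up to scale. By (b) and (c) there is a unique $\kappa_n>0$ with $\operatorname{ave}\psi(r_i^2/\kappa_n)=1$. Put
$$\Sigma_n=\kappa_n\Sigma_0,\quad s_i=r_i^2/\kappa_n,\quad b_i=\psi(s_i),\quad m_k=\operatorname{ave}b_i^k,\quad V=\operatorname{ave}b_iy_iy_i'.$$
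The $b_i\in(0,L]$ depend only on the radii, and $m_1=1$. For a fixed point $\hat\Sigma$ put
$$S=\Sigma_n^{-1/2}\hat\Sigma\Sigma_n^{-1/2},\quad A=S^{-1},\quad W=\Sigma_n^{-1/2}T(\hat\Sigma)\Sigma_n^{-1/2},\quad N=W-S,$$
and $a_i=u_i'Au_i$, $\hat b_i=\psi(s_ia_i)$. Then
$$W=\operatorname{ave}\frac{\hat b_i}{a_i}y_iy_i',\qquad\operatorname{ave}\hat b_i=1,\qquad\min a_i\le1\le\max a_i. \tag{4.2}$$
The second relation is the last one in (4.1). The third follows from $\operatorname{ave}\hat b_i=\operatorname{ave}b_i=1$ and (b).

The error in shape is measured by the scale-free matrix
$$\Delta(\Sigma)=\frac{p\,\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}}{\operatorname{tr}\Sigma_0^{-1}\Sigma}-I .$$

LEMMA 4.1. *Let $\Sigma\in\mathcal M$, $\lambda\Sigma\le T\le\mu\Sigma$ with $\lambda>0$, and $\hat\Sigma\in\Pi(T)$. Then $\hat\Sigma\le2\mu\Sigma$ and $(\lambda^2/\mu)\Sigma\le\hat\Sigma\le(\mu^2/\lambda)\Sigma$.*

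PROOF. Let $\sigma^2$ be the least eigenvalue of $\Sigma$. The $p-q$ smallest eigenvalues of $T$, and their mean $\hat\sigma^2$, lie in $[\lambda\sigma^2,\mu\sigma^2]$. Hence $(\lambda/\mu)T\le\hat\Sigma\le(\mu/\lambda)T$, and $\hat\Sigma\le T+\mu\sigma^2I\le2\mu\Sigma$. ∎

LEMMA 4.2. *Let $\Sigma=\sigma^2D$ with $D=\operatorname{Diag}(\Lambda,I)$, and let $\gamma=\theta_q/(1+\theta_q)>0$. For $\hat\Sigma\in\mathcal M$ put $S=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and $\nu=\hat\sigma^2/\sigma^2$. If $\|S-I\|\le\gamma/4$, then $G=S_{11}-\nu\Lambda^{-1}\ge(\gamma/2)I$ and*
$$S_{22}=\nu I+S_{21}G^{-1}S_{12}. \tag{4.3}$$
*If moreover $\hat\Sigma\in\Pi(T)$, $N=\Sigma^{-1/2}(T-\hat\Sigma)\Sigma^{-1/2}$ and $X=S_{21}G^{-1}\Lambda^{-1}$, then*
$$N_{21}=-N_{22}X,\qquad N_{11}=X'N_{22}X,\qquad\operatorname{tr}N_{22}=-\operatorname{tr}(N_{22}X\Lambda X'). \tag{4.4}$$

PROOF. Comparing least eigenvalues gives $|\nu-1|\le\|S-I\|$, and the bound on $G$ follows. The matrix $S-\nu D^{-1}=\Sigma^{-1/2}\hat\Gamma\Sigma^{-1/2}$ has rank at most $q$ and leading block $G$. Its Schur complement therefore vanishes, which is (4.3).

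By (4.1), $ND(S-\nu D^{-1})=0$. The first block column gives $N\binom IX=0$, hence the first two identities in (4.4). The third follows from $\operatorname{tr}DN=0$. ∎

## 5. Asymptotic normality of the estimate

Throughout this section $\theta_q$ is bounded away from zero, $pq=o(n)$, and one of the following holds.

(I) $p\to\infty$.

(II) $p,q,w,\Sigma_0$ are fixed, and the $r_i$ are i.i.d. with a fixed law, with $\Sigma_0$ scaled so that $E\psi(r^2)=1$. Also $\psi$ is almost surely differentiable at $r^2$, and $\tau=Er^2\psi'(r^2)>0$.

By (2.2), the differentiability is automatic when $r$ has a density. The condition $\tau>0$ is condition (iv) of Bhandary's theorem.

Let $\hat\Sigma$ be any measurable choice of fixed point, and put $\varepsilon=\sqrt{p/n}$. We apply Lemma 4.2 with $\Sigma=\Sigma_n$. Let $\mathcal T$ be the space of symmetric matrices whose $(2,2)$ block is a multiple of the identity, and let $\mathcal P$ be the orthogonal projection onto $\mathcal T$. Below, $U$ is a non-random traceless symmetric matrix with $\|U\|_F\le1$, which may depend on $n$.

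The first lemma imports the results of Sections 6 and 7. Those sections do not use the present one.

LEMMA 5.1. *With probability tending to one the fixed point is unique. The matrices $S$, $W$ and $V$ are $I+O_P(\varepsilon)$. With $\alpha=\operatorname{tr}A/p$ and $H=A^\circ$,*
$$\|H\|_F=O_P(\sqrt q\,\varepsilon),\qquad\|H+\nu^{-2}S^\circ\|_F=O_P(\sqrt q\,\varepsilon^2), \tag{5.1}$$
$$\|\alpha W-V\|=O_P\big(\varepsilon^3+q^{1/4}n^{-1/2}+\varepsilon(q/n)^{1/4}\big). \tag{5.2}$$

PROOF. For the first two assertions, apply Lemma 6.1 and Theorems 6.1 and 7.1 with a large multiple of $\sqrt{p/n}$ in place of $\varepsilon$. The matrix $S-\nu I$ has rank at most $2q$, and
$$A-\nu^{-1}I=-\nu^{-2}(S-\nu I)+\nu^{-2}A(S-\nu I)^2 .$$
This gives (5.1). By (2.3) and (2.4), the supremum of $\operatorname{ave}|u_i'Gu_i|$ over traceless $G$ with $\|G\|_F\le1$ is $O_P(p^{-1}+n^{-1/2})$. Hence
$$h:=\operatorname{ave}|a_i/\alpha-1|=O_P\big(\sqrt q\,\varepsilon(p^{-1}+n^{-1/2})\big), \tag{5.3}$$
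and Lemma 6.4 gives (5.2). ∎

LEMMA 5.2. *We have*
$$\langle U,W\rangle=\langle U,V\rangle+\lambda_n\langle U,S\rangle+o_P(n^{-1/2}),$$
*where $\lambda_n=O_P(1/p)$ under (I) and $\lambda_n=2(1-\tau)/(p+2)$ under (II).*

PROOF. Put $g_i(a)=\psi(s_ia)/a$, $\bar g=\operatorname{ave}g_i$ and $f(u)=p\,u'Uu$. Then $Ef=0$ and $Ef^2\le2$. By (2.2), the $g_i$ are $C$-Lipschitz on $[1/2,2]$; we extend them by constants outside this interval. By (4.2),
$$\langle U,W-V\rangle=\operatorname{ave}\{g_i(\alpha+u_i'Hu_i)-g_i(1)\}f(u_i).$$
Apply (2.4) with $k_i=C|f|$ and with $R$ a large multiple of $\sqrt q\,\varepsilon=o(1)$. The last average then equals
$$E_u\,\bar g(\alpha+u'Hu)f(u)+o_P(n^{-1/2}), \tag{5.4}$$
where $u$ is an independent uniform direction.

*Case (I).* The function $f$ is an eigenfunction of the spherical Laplacian with eigenvalue $-2p$. Integration by parts shows that the expectation in (5.4) equals
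$$2E_u\,\bar g'(\alpha+u'Hu)\{u'HUu-(u'Hu)(u'Uu)\}.$$
By (2.3), this is at most $C(|\langle U,H\rangle|+\|H\|)/p$ in absolute value. Now use (5.1), noting that $\varepsilon/p$ and $\sqrt q\,\varepsilon^2/p$ are $o(n^{-1/2})$.

*Case (II).* Let $\chi_i=r_i^2\psi'(r_i^2)$. By (2.2) and dominated convergence, the expectation of
$$\sup_{0<|t|\le\delta}|\psi((1+t)r_i^2)-\psi(r_i^2)-t\chi_i|/|t|$$
tends to zero with $\delta$. Therefore, uniformly over $\max_i|t_i|=O(n^{-1/2})$,
$$\operatorname{ave}\psi((1+t_i)r_i^2)=\operatorname{ave}\psi(r_i^2)+\operatorname{ave}t_i\chi_i+o_P(n^{-1/2}). \tag{5.5}$$
Since $\tau>0$, monotonicity gives $\kappa_n-1=O_P(n^{-1/2})$. It follows that
$$\bar g(a)=1-(1-\tau)(a-1)+o_P(n^{-1/2})$$
uniformly over $|a-1|=O(n^{-1/2})$. By (2.3), the expectation in (5.4) is $-2(1-\tau)\langle U,H\rangle/(p+2)+o_P(n^{-1/2})$. Now use (5.1). ∎

LEMMA 5.3. *Let $M=V_{22}-I$ and $J_k=V_{12}M^kV_{21}$. Then*
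$$\|J_1\|_F=O_P(\sqrt q\,\varepsilon^4+pq\,n^{-3/2}).$$
*If $q$ is fixed and $p/\sqrt n\to\infty$, then*
$$J_0=\varepsilon^2(m_2I+o_P(1)),\quad J_1=\varepsilon^4(m_3I+o_P(1)),\quad J_2=\varepsilon^4(m_2^2I+o_P(1)).$$

PROOF. Split $y_i=(\xi_i',z_i')'$ into its two blocks, so that
$$J_k=n^{-2}\sum_{i,j}b_ib_j(z_i'M^kz_j)\xi_i\xi_j'.$$

*Terms with $i\ne j$.* Multiplying the $\xi_i$ by independent signs changes neither the law of the sample nor $M$. Averaged over these signs, the squared Frobenius norm of the sum over $i\ne j$ is at most $Cn^{-4}\|M\|^{2k}\|Y\|_F^2$, where $Y=\sum_i|\xi_i|^2z_iz_i'$. By (2.3),
$$E\|Y\|_F^2\le n^2q^2p+3nq^2p^2 .$$
So these terms contribute $O_P(\varepsilon^kq\sqrt p/n)$, which is within the stated errors.

*Terms with $i=j$.* Their sum is $n^{-1}\operatorname{ave}b_i^2(z_i'M^kz_i)\xi_i\xi_i'$. For $k=1$, write
$$z_i'Mz_i=b_i(|z_i|^4-|z_i|^2)/n+\mu_i .$$
Given $y_i$, the term $\mu_i$ is a sum of independent centred variables, with $E(\mu_i^2\mid y_i)\le Cp^2/n$. The $\mu_i$ thus contribute $O_P(pq\,n^{-3/2})$ in Frobenius norm. The other part has operator norm at most $C\varepsilon^4\|\operatorname{ave}\xi_i\xi_i'\|=O_P(\varepsilon^4)$. This proves the first assertion.

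Now let $q$ be fixed and $p/\sqrt n\to\infty$. Since $|z_i|^2=p-|\xi_i|^2$ and $\operatorname{ave}b_i^k\xi_i\xi_i'=m_kI+o_P(1)$, the expansions of $J_0$ and $J_1$ follow.

For $J_2$, write $Mz_i=\sum_j\zeta_j$ with $\zeta_j=b_j(z_jz_j'-I)z_i/n$. We have $|\zeta_i|\le Cp^{3/2}/n=o(p/\sqrt n)$. Given $y_i$, the other $\zeta_j$ are independent and centred, with
$$E|\zeta_j|^2=(1+o(1))\,b_j^2p|z_i|^2/n^2,\quad\|\operatorname{Cov}\zeta_j\|\le Cp/n^2,\quad E|\zeta_j|^4\le Cp^4/n^4.$$
Thus $|\sum_{j\ne i}\zeta_j|^2$ has conditional mean $(m_2+o(1))p|z_i|^2/n$ and conditional variance at most $C(p^4/n^3+p^3/n^2)=o(p^4/n^2)$. Hence
$$E\big(|np^{-2}|Mz_i|^2-m_2|\ \big|\ y_i\big)\le o(1)+C|\xi_i|^2/p,$$
and the expansion of $J_2$ follows. ∎

LEMMA 5.4. (i) *If $U\in\mathcal T$, then $\langle U,N\rangle=\langle U_{11},N_{11}\rangle+o_P(n^{-1/2})$. If $U\perp\mathcal T$, then $\langle U,S\rangle=o_P(n^{-1/2})$.*

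(ii) $\|N_{11}\|_F=O_P(\sqrt q\,\varepsilon^4/\theta_q^2)+o_P(n^{-1/2})$.

(iii) *If $q$ and $\Theta$ are fixed and $p/\sqrt n\to\infty$, then $N_{11}=\varepsilon^4(\Xi+o_P(1))$, where*
$$\Xi=(m_3-m_2^2)\Theta^{-2}+m_2^2\Theta^{-3}.$$

PROOF. Put $d=p-q$ and $k=\min(q,d)$. Note that $p/d\le2q$ and $k/\sqrt d\le\sqrt2\,q/\sqrt p$. Lemmas 4.2 and 5.1 give
$$\|G^{-1}\Lambda^{-1}\|\le2/\theta_q,\quad\|N_{21}\|+\|S_{22}-\nu I\|=O_P(\varepsilon^2),\quad\operatorname{tr}N_{22}=O_P(k\varepsilon^3).$$

(i) If $U\in\mathcal T$, then
$$|\langle U_{22},N_{22}\rangle|\le|\operatorname{tr}N_{22}|/\sqrt d=O_P(pq\,n^{-3/2})=o_P(n^{-1/2}).$$
For the other blocks, restrict to the event that the fixed point is unique and $\|S-I\|+\|W-I\|\le R\varepsilon$, with $R$ a large constant. Rotate the second block of every $u_i$ by the same orthogonal matrix $O$. This preserves the event and the law of the sample, and it maps $N_{21}$ to $ON_{21}$ and $S_{22}$ to $OS_{22}O'$. For Haar-distributed $O$ and traceless $U_{22}$,
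$$E_O\langle U_{21},ON_{21}\rangle^2\le\|N_{21}\|^2/d,\qquad E_O\langle U_{22},OS_{22}O'\rangle^2\le2\|S_{22}^\circ\|_F^2/d^2.$$
The second bound holds because, for $d\ge2$, the traceless symmetric matrices form an irreducible representation of dimension at least $d^2/2$; for $d=1$ it is trivial. Both bounds are $O(\varepsilon^4/d)=O(pq/n^2)=o(1/n)$.

(ii) Take traceless parts in $N_{22}=W_{22}-S_{22}$ and use (4.3) and (4.4). This gives
$$N_{22}=W_{22}^\circ-S_{21}G^{-1}S_{12}+O_P(\varepsilon^2k/d),\qquad S_{21}=W_{21}+N_{22}X. \tag{5.6}$$
Also $V_{22}^\circ=M+O_P(n^{-1/2})$, by Chebyshev's inequality applied to the trace. The bound (5.2) is $O_P(\varepsilon^2+\sqrt{q/n})$. Therefore
$$S_{12}N_{22}S_{21}=\alpha^{-3}J_1+O_P\big(\varepsilon^4+\varepsilon^2\sqrt{q/n}\big).$$
This is a $q\times q$ matrix, and $\sqrt q\,\varepsilon^2\sqrt{q/n}=pq\,n^{-3/2}$. Now apply Lemma 5.3 and $N_{11}=X'N_{22}X$.

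(iii) Here (5.2) is $o_P(\varepsilon^2)$. Also $G^{-1}\to I+\Theta^{-1}$ and $G^{-1}\Lambda^{-1}\to\Theta^{-1}$ in probability. So (5.6) becomes
$$N_{22}=\alpha^{-1}M-V_{21}(I+\Theta^{-1})V_{12}+o_P(\varepsilon^2),$$
$$S_{21}=\alpha^{-1}V_{21}+MV_{21}\Theta^{-1}+o_P(\varepsilon^2).$$
Multiplying out and using Lemma 5.3,
$$\begin{aligned}S_{12}N_{22}S_{21}&=J_1+\Theta^{-1}J_2+J_2\Theta^{-1}-J_0(I+\Theta^{-1})J_0+o_P(\varepsilon^4)\\&=\varepsilon^4\{(m_3-m_2^2)I+m_2^2\Theta^{-1}+o_P(1)\}.\end{aligned}$$
Multiplication by $\Theta^{-1}+o_P(1)$ on both sides gives (iii). ∎

THEOREM 5.1. *Assume (a)–(d), $\liminf\theta_q>0$, $pq=o(n)$, and (I) or (II). Put $\beta=1$ under (I) and $\beta=(p+2)/(p+2\tau)$ under (II).*

(i) *If $qp^4=o(n^3\theta_q^4)$, then*
$$\sqrt n\,\langle U,\Delta(\hat\Sigma)\rangle=\frac\beta{\sqrt n}\sum_{i=1}^nb_i\,y_i'(\mathcal PU)y_i+o_P(1).$$
*If also $\liminf\|\mathcal PU\|_F>0$, then*
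$$\frac{\sqrt n\,\langle U,\Delta(\hat\Sigma)\rangle}{\beta\|\mathcal PU\|_F\sqrt{2m_2p/(p+2)}}\ \xrightarrow{L}\ N(0,1). \tag{5.7}$$
*Here $m_2$ may be replaced by the observable quantity $\operatorname{ave}\hat b_i^2$.*

(ii) *Under (I), without the extra condition in (i), the reweighted matrix satisfies*
$$\sqrt n\,\langle U,\Delta(T(\hat\Sigma))\rangle=n^{-1/2}\sum_ib_iy_i'Uy_i+o_P(1).$$

(iii) *Under (II), $\sqrt n(\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}-I)$ converges in law to a centred normal matrix $Z$. For symmetric $F$,*
$$\operatorname{Var}\langle F,Z\rangle=\frac{2p(p+2)E\psi(r^2)^2}{(p+2\tau)^2}\|\mathcal PF^\circ\|_F^2+\frac{\operatorname{Var}\psi(r^2)}{\tau^2}(\operatorname{tr}F)^2 .$$
*If the $\theta_j$ are distinct, write $\hat\Gamma=\hat B\hat B'$ with $\hat B'\hat B$ diagonal and decreasing, and align the signs of the columns with those of the true loadings. Then $(\hat\sigma^2,\hat B)$ is asymptotically normal at rate $\sqrt n$.*

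PROOF. The matrix $\mathcal PU$ is traceless and has the same $(1,1)$ block as $U$. Since $S=W-N$, Lemmas 5.2 and 5.4(i) give
$$\langle U,S\rangle=(\beta+o_P(1))\{\langle\mathcal PU,V\rangle-\langle U_{11},N_{11}\rangle\}+o_P(n^{-1/2}). \tag{5.8}$$
Also $\langle U,\Delta(\hat\Sigma)\rangle=(1+o_P(1))\langle U,S\rangle$.

(i) By Lemma 5.4(ii), the term $N_{11}$ is $o_P(n^{-1/2})$. Given the radii, the variables $b_iy_i'(\mathcal PU)y_i$ are independent and centred, with average variance $2m_2\|\mathcal PU\|_F^2\,p/(p+2)$, and $1\le m_2\le L$. Their third absolute moments are bounded, by comparison with a Gaussian quadratic form. Lyapunov's theorem gives (5.7). The last claim follows from $\max_i|\hat b_i-b_i|=O_P(\varepsilon)$.

(ii) By (5.8) and Lemma 5.4(ii), $\langle U,S\rangle=O_P(n^{-1/2}+\sqrt q\,\varepsilon^4)$. Hence $\langle U,S\rangle/p=o_P(n^{-1/2})$, and Lemma 5.2 applies.

(iii) Let $A_0=A/\kappa_n=\Sigma_0^{1/2}\hat\Sigma^{-1}\Sigma_0^{1/2}$. Apply (5.5) with $t_i=u_i'(A_0-I)u_i$. The left side equals 1 by (4.2), and $\operatorname{ave}\chi_iu_iu_i'\to\tau I/p$. So
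$$p^{-1}\operatorname{tr}A_0^{-1}-1=\tau^{-1}\operatorname{ave}\{\psi(r_i^2)-1\}+o_P(n^{-1/2}).$$
In (i) we may replace $b_i$ by $\psi(r_i^2)$, because the conditional variance of the difference is $O_P(|\kappa_n-1|^2)$. The shape and scale terms are then uncorrelated averages of bounded i.i.d. variables, and the central limit theorem applies. The last assertion follows by the delta method. ∎

THEOREM 5.2. *Assume (a)–(d). Let $q$ and $\Theta>0$ be fixed, and let $p\to\infty$ with $p=o(n)$. If $p/\sqrt n\to\infty$, then*
$$\sqrt n\,\langle U,\Delta(\hat\Sigma)\rangle=\frac1{\sqrt n}\sum_{i=1}^nb_iy_i'(\mathcal PU)y_i-\frac{p^2}{n^{3/2}}\{\langle U_{11},\Xi\rangle+o_P(1)\}+o_P(1).$$
*Consequently, for every weight and every law of the radii, (5.7) holds for all $U$ with $\liminf\|\mathcal PU\|_F>0$ if and only if $p=o(n^{3/4})$.*

PROOF. The expansion follows from (5.8) and Lemma 5.4(iii). Sufficiency is Theorem 5.1(i).

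For necessity, pass to a subsequence on which $p/n^{3/4}$ is bounded away from zero. Take $U=\operatorname{Diag}(1,0,\dots,0)-I/p\in\mathcal T$. By the Cauchy–Schwarz inequality, $m_3\ge m_2^2\ge1$. Hence $\langle U_{11},\Xi\rangle\ge\theta_1^{-3}-o(1)$. The statistic in (5.7) is then an asymptotically standard normal variable minus a term bounded away from zero in probability, so (5.7) fails. ∎

*Remark.* For the $t$ weight with fixed $m$ we have $m_2\le1+m/p$. Under (I), the variance in Theorem 5.1(i) is therefore $(2+o(1))\|\mathcal PU\|_F^2$ for every radial law. This is the normal-theory value.

## 6. Consistency of the estimate

In this section and the next, $\varepsilon$ is any number with $\sqrt{p/n}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is small and depends only on $L$. No lower bound on $\theta_q$ is assumed in this section.

For $J\subset\{1,\dots,n\}$ put $V_J=n^{-1}\sum_{i\in J}y_iy_i'$. Also put
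$$Z_k=\sup_{0\le G\le I}\big|\operatorname{ave}b_i\{(u_i'Gu_i)^k-E(u'Gu)^k\}\big|.$$

LEMMA 6.1. *Fix $\omega\in(0,1)$. With probability at least $1-Ce^{-n\varepsilon^2}$, the following hold:*

(A) $\|V_J\|\le C(\varepsilon^2+\sqrt{|J|/n})$ *for all $J$;*

(B) $V_J\ge(\delta^3/32)I$ *whenever $|J|\ge\delta n$ and $\delta\ge C\varepsilon$;*

(C) $\|V-I\|\le C\varepsilon$;

(D) $\sum_{k\ge1}\omega^{k-1}Z_k\le C_\omega\varepsilon$, *where $C_\omega$ depends only on $L$ and $\omega$.*

PROOF. The $y_i$ are isotropic and sub-Gaussian with an absolute constant. For fixed numbers $|\beta_i|\le L$, Bernstein's inequality and a net give
$$P\Big\{\Big\|\sum_{i=1}^k\beta_i(y_iy_i'-I)\Big\|>C\big(\sqrt{k(p+x)}+p+x\big)\Big\}\le2e^{-x} \tag{6.1}$$
(see the proof of Theorem 4.6.1 in Vershynin (2018)). This proves (C). For (A), take $x=n\varepsilon^2+2k\log(en/k)$, sum over all sets of each size $k$, and use $t\log(e/t)\le2\sqrt t$.

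For a unit vector $v$, the density of $v'y$ is at most $1/2$. The slabs $\{y:|v'y|\le t\}$ form a class of VC dimension at most $Cp$. So, with the stated probability, each slab contains at most $(t+C\varepsilon)n$ of the $y_i$. With $t=\delta/4$, at least $\delta n/2$ indices of $J$ have $|v'y_i|>\delta/4$. This proves (B).

By (2.4) and (6.1),
$$EZ_k\le4kE\|\operatorname{ave}e_ib_iy_iy_i'\|\le Ck\sqrt{p/n}.$$
Changing one $u_i$ changes the sum in (D) by at most $L/\{n(1-\omega)\}$. The bounded differences inequality now gives (D). ∎

LEMMA 6.2. *Under (A) and (B), every fixed point satisfies $\operatorname{cond}A\le C_0$, where $\operatorname{cond}$ is the condition number and $C_0>1$ depends only on $L$.*

PROOF. Let $\bar a=\operatorname{tr}A/p$, and note that $n^{-1}\sum_{i\in J}a_i=\operatorname{tr}(AV_J)/p$.

By (B), the set $J=\{i:a_i<\delta^3\bar a/32\}$ has fewer than $\delta n$ elements. For every $i$, Lemma 4.1 gives $1/a_i\le\|S\|\le2\|W\|$. Splitting the sum in (4.2) over $J$ and its complement, and using (A), we get
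$$\|W\|\le C(\varepsilon^2+\sqrt\delta)\|W\|+C/(\delta^3\bar a).$$
Choose $\delta$, and then $\varepsilon_0$, so that the first coefficient is at most $1/2$. Then $\|W\|\le C/\bar a$.

Since $\operatorname{ave}\hat b_i=1$, at least $n/(2L)$ indices have $\hat b_i\ge1/2$. Since $\operatorname{ave}a_i\le C\bar a$, at most $n/(4L)$ indices have $a_i>4LC\bar a$. So $\hat b_i/a_i\ge c/\bar a$ for at least $n/(4L)$ indices, and (B) gives $W\ge(c/\bar a)I$. Finally, $\operatorname{cond}A\le(\operatorname{cond}W)^3$ by Lemma 4.1. ∎

LEMMA 6.3. *Let $p\ge3$, and let $\Omega$ be symmetric and traceless with $\operatorname{cond}e^\Omega\le C_0$. Then*
$$E(u'e^\Omega u)^{-1}\le1-c_0\|\Omega\|_F^2/p,$$
*where $c_0>0$ depends only on $C_0$.*

PROOF. Let $\omega_j$ be the eigenvalues of $\Omega$. Write a standard normal vector as $|g|u$, and use $E|g|^{-2}=1/(p-2)$. Then
$$E(u'e^\Omega u)^{-1}=(p-2)\int_0^\infty\prod_j(1+2te^{\omega_j})^{-1/2}\,dt.$$
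On $|x|\le\log C_0$, the second derivative of $x\mapsto\log(1+2te^x)$ is at least $2t/\{C_0(1+2t)^2\}$. Since $\sum\omega_j=0$, the product is at most
$$(1+2t)^{-p/2}\exp\Big\{-\frac{t\|\Omega\|_F^2}{2C_0(1+2t)^2}\Big\}.$$
The probability density $(p-2)(1+2t)^{-p/2}$ gives mass at least $e^{-2}/3$ to $[1/p,2/p]$. On that interval the exponential factor is at most $e^{-x}$, where $x=\|\Omega\|_F^2/(12C_0p)\le1$. The result follows from $1-e^{-x}\ge x/2$. ∎

LEMMA 6.4. *Assume (A) and (B). For a fixed point, let $\eta=1-1/\operatorname{cond}A$. Let $\alpha$ lie between the extreme eigenvalues of $A$, and put $h=\operatorname{ave}|a_i/\alpha-1|$. Then*
$$\|\alpha W-V\|\le C(\varepsilon^2\eta+\sqrt{\eta h}).$$

PROOF. We have $\alpha W-V=\operatorname{ave}\delta_iy_iy_i'$, where $\delta_i=\alpha\hat b_i/a_i-b_i$. By (2.2), (4.2) and Lemma 6.2,
$$|\delta_i|\le C\eta,\qquad|\alpha\hat b_i/a_i-\hat b_i|+|\hat b_i-\psi(\alpha s_i)|\le C|a_i/\alpha-1|.$$
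The numbers $\psi(\alpha s_i)-b_i$ all have the same sign, and $\operatorname{ave}b_i=\operatorname{ave}\hat b_i$. So
$$\operatorname{ave}|\psi(\alpha s_i)-b_i|=|\operatorname{ave}\{\psi(\alpha s_i)-\hat b_i\}|\le Ch.$$
Hence $\operatorname{ave}|\delta_i|\le Ch$. With $J(t)=\{i:|\delta_i|>t\}$, (A) and the Cauchy–Schwarz inequality give
$$\|\alpha W-V\|\le\int_0^{C\eta}\|V_{J(t)}\|\,dt\le C(\varepsilon^2\eta+\sqrt{\eta h}).\qquad∎$$

THEOREM 6.1. *Assume (a)–(d) and $\sqrt{p/n}\le\varepsilon\le\varepsilon_0$. With probability at least $1-Ce^{-n\varepsilon^2}$, every fixed point satisfies*
$$\|\Sigma_n^{-1/2}\hat\Sigma\Sigma_n^{-1/2}-I\|+\|W-I\|\le C\varepsilon,\qquad\|\Delta(\hat\Sigma)\|_F\le C\sqrt q\,\varepsilon.$$

PROOF. Work on the event of Lemma 6.1 with $\omega=1-1/C_0$. Write $A=\alpha e^\Omega$ with $\alpha=|A|^{1/p}$, and let $\eta$ be as in Lemma 6.4.

Since $\hat\Sigma$ minimizes $Q(\cdot,T(\hat\Sigma))$ on $\mathcal M$, we may compare it with $t\Sigma_n$ for $t=\operatorname{tr}W/p$. This gives
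$$1\le\alpha\operatorname{tr}W/p=\alpha\operatorname{ave}(\hat b_i/a_i).$$
By monotonicity of $\psi$, we have $(\hat b_i-b_i)(1/a_i-1)\le0$ for each $i$. Also $\operatorname{ave}(\hat b_i-b_i)=0$. Hence
$$1\le\alpha\operatorname{ave}(b_i/a_i). \tag{6.2}$$
The weights in (6.2) no longer depend on the directions.

Write $A=\|A\|(I-\eta G)$ with $0\le G\le I$, and expand $1/a_i$ in a geometric series. Since $\eta\le\omega$ and $\alpha\le\|A\|$, (D) and Lemma 6.3 give
$$1\le E_u(u'e^\Omega u)^{-1}+\eta\sum_{k\ge1}\omega^{k-1}Z_k\le1-c\|\Omega\|_F^2/p+C\eta\varepsilon.$$
Thus $\|\Omega\|_F^2/p\le C\eta\varepsilon$. Let $|e^\Omega-I|$ denote the matrix absolute value. By (A),
$$h\le\operatorname{ave}u_i'|e^\Omega-I|u_i\le C\|\Omega\|_F/\sqrt p\le C\sqrt{\eta\varepsilon}.$$
Lemma 6.4 and (C) now yield
$$\|\alpha W-I\|\le C(\varepsilon+\eta^{3/4}\varepsilon^{1/4}). \tag{6.3}$$

On the other hand, $\operatorname{cond}A\le(\operatorname{cond}W)^3$ and $\|\alpha W\|\ge1$. These give
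$$\eta\le3(1-1/\operatorname{cond}W)\le6\|\alpha W-I\|.$$
Together with (6.3), this forces $\eta\le C\varepsilon$. By (4.2), the number 1 lies between the extreme eigenvalues of $A$. So $\|A-I\|\le C\varepsilon$, and (6.3) gives $\|W-I\|\le C\varepsilon$.

Finally, let $\nu=\hat\sigma^2/(\kappa_n\sigma_0^2)$. The matrix $S-\nu I$ has rank at most $2q$ and norm at most $C\varepsilon$, which gives the Frobenius bound. ∎

## 7. Convergence of the iteration in Section 4

LEMMA 7.1. *Suppose that $n\ge p$ and that any $p$ of the $x_i$ are linearly independent, as is almost surely the case. Then $\ell$ attains its minimum on $\mathcal M$, and every minimizer is a fixed point. For any $\Sigma^{(0)}>0$, the iterates stay in a compact set of positive definite matrices, and all their limit points are fixed points.*

PROOF. Let $d_i^2=x_i'\Sigma^{-1}x_i$. Averaging Hadamard's inequality over all $p$-subsets of the sample shows that $\log|\Sigma|+p\operatorname{ave}\log d_i^2$ is bounded below, uniformly in $\Sigma$. Also $\rho(s)-p\log s\to\infty$ as $s\to0$ and as $s\to\infty$, because $K>p$. So on a sublevel set of $\ell$ the $d_i^2$ are bounded, and hence so is $\Sigma^{-1}$. Since $\log|\Sigma|\le\ell(\Sigma)$, the sublevel set is compact. The set $\mathcal M$ is closed in the positive definite cone, so the minimum is attained.

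Concavity of $\rho$ gives the usual majorization inequality
$$\ell(\tilde\Sigma)-\ell(\Sigma)\le Q(\tilde\Sigma,T(\Sigma))-Q(\Sigma,T(\Sigma)).$$
Hence minimizers are fixed points, and $\ell(\Sigma^{(k)})$ is non-increasing for $k\ge1$. Moreover,
$$Q(\Sigma^{(k)},T(\Sigma^{(k)}))-\min_{\mathcal M}Q(\cdot,T(\Sigma^{(k)}))\to0.$$
By continuity, every limit point is a fixed point. ∎

LEMMA 7.2. *With probability at least $1-p^{-cn/p}$,*
$$p\operatorname{ave}b_i(u_i'Hu_i)^2\le\tfrac12\|H\|_F^2\qquad\text{for all traceless symmetric }H.$$

PROOF. Put $v_i=u_iu_i'-I/p$. On the space of traceless symmetric matrices, the independent operators $b_iv_i\otimes v_i$ are non-negative and have norm at most $L$. By (2.3), their sum has mean $\mu\,\mathrm{Id}$, where $\mu=2n/\{p(p+2)\}$.

The matrix Chernoff bound (Tropp (2012), Theorem 1.1) says that, for $x>1$, the norm of the sum exceeds $x\mu$ with probability at most
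$$p^2\exp\{-(x\mu/L)(\log x-1+1/x)\}.$$
Take $x=(p+2)/4$. Then $x\mu=n/(2p)$, and $\log x-1+1/x\ge c\log p$ for $p\ge3$. The factor $p^2$ is absorbed because $n/p\ge\varepsilon_0^{-2}$. ∎

THEOREM 7.1. *Assume (a)–(d), $\sqrt{p/n}\le\varepsilon\le\varepsilon_0$ and $\theta_q\ge C\varepsilon$. With probability at least $1-Ce^{-n\varepsilon^2}-p^{-cn/p}$ there is exactly one fixed point. It is the unique minimizer of $\ell$ on $\mathcal M$, and the iteration converges to it from every $\Sigma^{(0)}>0$.*

PROOF. By Lemma 7.1 it suffices to prove uniqueness, on the events of Theorem 6.1 and Lemma 7.2. Let $\Sigma_1$ and $\Sigma_2$ be fixed points. Define $\Omega$ by $e^{-\Omega}=\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}$, so that $\|\Omega\|\le C\varepsilon$, and put
$$F(t)=\ell(\Sigma_1^{1/2}e^{-t\Omega}\Sigma_1^{1/2}),\qquad0\le t\le1.$$

*Curvature of $F$.* Let $R=e^{t\Omega/2}\Sigma_1^{-1/2}\Sigma_n^{1/2}$. Its singular values are $1+O(\varepsilon)$. With $l_i(t)=\log|Ru_i|^2$ and $v_i=Ru_i/|Ru_i|$,
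$$F'=-\operatorname{tr}\Omega+\operatorname{ave}\phi(s_ie^{l_i})\,l_i',\qquad l_i''=|\Omega^\circ v_i|^2-(v_i'\Omega^\circ v_i)^2\ge0.$$
By (2.2) and monotonicity of $\phi$, the function $F'$ is absolutely continuous, and almost everywhere
$$F''\ge(1-C\varepsilon)\,p\operatorname{ave}b_il_i''.$$
By (C),
$$p\operatorname{ave}b_i|\Omega^\circ Ru_i|^2\ge(1-C\varepsilon)\|\Omega^\circ\|_F^2.$$
The matrix $H=R'\Omega^\circ R$ satisfies $\|H\|_F\le(1+C\varepsilon)\|\Omega^\circ\|_F$ and $|\operatorname{tr}H|\le C\varepsilon\sqrt p\,\|\Omega^\circ\|_F$. So Lemma 7.2 gives
$$p\operatorname{ave}b_i(u_i'Hu_i)^2\le(\tfrac12+C\varepsilon)\|\Omega^\circ\|_F^2.$$
Therefore
$$F'(1)-F'(0)\ge\tfrac14\|\Omega^\circ\|_F^2. \tag{7.1}$$

*Slopes at the ends.* We have $F'(0)=\langle\Omega,\tilde N\rangle$, where $\tilde N=\Sigma_1^{-1/2}T(\Sigma_1)\Sigma_1^{-1/2}-I$. By Theorem 6.1, $\|\tilde N\|\le C\varepsilon$. In an eigenbasis of $\Sigma_1$, the matrix $\tilde N$ is traceless and supported on the $(2,2)$ block.

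Let $\gamma=\theta_q/(1+\theta_q)$. By Theorem 6.1, the corresponding quantity for $\Sigma_1$ is at least $\gamma-C\varepsilon\ge\gamma/2$. Apply (4.3) to the pair $(\Sigma_1,\Sigma_2)$. Since $\|(e^{-\Omega})_{21}\|_F\le C\|\Omega^\circ\|_F$, we get
$$|\langle\tilde N,e^{-\Omega}\rangle|\le C\varepsilon\|\Omega^\circ\|_F^2/\gamma.$$
The matrix $e^{-\Omega^\circ}-I+\Omega^\circ$ has trace norm at most $C\|\Omega^\circ\|_F^2$. Hence $|F'(0)|\le C\varepsilon\|\Omega^\circ\|_F^2/\gamma$. Interchanging $\Sigma_1$ and $\Sigma_2$ reverses the curve and gives the same bound for $|F'(1)|$.

If $\gamma/\varepsilon$ is large enough, (7.1) forces $\Omega^\circ=0$, so that $\Sigma_2$ is a multiple of $\Sigma_1$. Both satisfy $\operatorname{ave}\hat b_i=1$, so by (b) they are equal. ∎

*Remark.* The order $n\ge Cp$ cannot be improved over this class of weights. For the $t$ weight and $\Sigma_t=t^{-1}I+x_1x_1'$, as $t\to\infty$,
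$$\ell(\Sigma_t)=\{(1-1/n)(m+p)-(p-1)\}\log t+O(1).$$
So $\ell$ has no minimizer on $\mathcal M$ when $n<(m+p)/(m+1)$.
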